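# Gradient-free sampling with an unknown conditionally Gaussian block: constant versus varying covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NQU sampler of Wang, Jiang, Liu and Li conditions on a learned block of directions and models the others by a Gaussian with affine mean and constant covariance. We ask how far this model can be enlarged when the block is unknown. We take a Gaussian prior on $\mathbb R^d$ and a nonnegative negative log-likelihood with polynomially bounded derivatives up to order four. We assume that the posterior is exactly Gaussian given some block, of any dimension, and that isotropic random-walk Metropolis on the marginal of that block has an inverse-polynomial spectral gap. If the conditional covariance is constant, the posterior can be sampled in polynomial time from exact likelihood values, with no further condition on the conditional mean. If the covariance may depend on the block, no polynomial-time algorithm samples all such posteriors to total variation error $0.9$ unless $\mathrm{NP}=\mathrm{RP}$, even given a formula for the likelihood. The hard examples have blocks of dimension about $d/2$.

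**Keywords:** Markov chain Monte Carlo, gradient-free sampling, conditionally Gaussian posterior, spectral gap, computational lower bound

## 1 Introduction

Posteriors in Bayesian inverse problems are often much simpler than their dimension suggests. Many samplers therefore begin by estimating the subspace that the data inform, either from derivatives (Cui et al. 2014; Constantine et al. 2016) or without them (Polette et al. 2026). A second simplification arises when the posterior is Gaussian given some of the variables. The Gaussian variables can then be integrated out or moved jointly with the others, and the efficiency depends on a smaller marginal (Knorr-Held and Rue 2002; Fox and Norton 2016).

In hierarchical models the conditioning variables are known. Wang et al. (2026) propose to learn them from likelihood values. Their NQU sampler runs a random walk on a non-Gaussian (N) block, and a quadratic (Q) block follows its conditional mean. Their Proposition 3 gives the spectral gap when the learned model is exact, the conditional mean is affine and the conditional covariance is constant. They suggest nonlinear conditional means as further work, for banana-shaped posteriors. Funnels require a varying covariance as well, which they treat for a known global scale.

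When the block is given, neither extension is difficult, because standardising the Q coordinates makes the two blocks independent. This is a simple transport map (Parno and Marzouk 2018). The question is whether an algorithm that is not given the block can compete with one that is.

In this paper we show that the two extensions have opposite answers. In both cases we assume a nonnegative misfit with polynomially bounded derivatives, a globally exact block, and rapid mixing of an isotropic random walk on its marginal. With a constant conditional covariance, not knowing the block costs only a polynomial factor (Proposition 2). With a varying covariance and blocks of growing dimension, sampling is NP-hard under randomised reductions (Proposition 3). This lower bound applies to every sampler, with or without gradients. To our knowledge, neither result was known. The first gives a finite-budget guarantee even for affine means, where the learning theory of Wang et al. is at the population or asymptotic level.

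Several ingredients are borrowed. The sampler uses an auxiliary Gaussian variable, as in Titsias and Papaspiliopoulos (2018) and Lee et al. (2021). Its analysis uses a weak Poincaré inequality (Andrieu et al. 2022) and a determinant argument from linear bandits (Abbasi-Yadkori et al. 2011). The hard examples combine the complementarity encoding of Boolean variables (Chung 1989) with a tempering ladder (Marinari and Parisi 1992), analysed by decomposition (Madras and Randall 2002). A hidden subspace that makes a nonlinear system linear is also the trapdoor of oil-and-vinegar signatures (Kipnis et al. 1999).

The closest hardness result we know concerns slice rank (Bläser et al. 2019), the tensor analogue of finding a smallest block. It does not imply hardness of sampling. In our examples, exact blocks are in fact easy to find.

## 2 The sampler

### 2.1 Setting and assumptions

The target is $\pi(x)\propto\exp\{-\frac12|x|^2-\Phi(x)\}$ on $\mathbb R^d$, and a *call* is an exact evaluation of $\Phi$. For a subspace $N\ne\{0\}$, let $\Pi$ be the orthogonal projection on $N$ and put $Q=N^\perp$, $a=\Pi x$ and $c=x-a$. Let $\pi_N$ be the posterior density of $a$. Uninformative directions are counted in $Q$. Norms of tensors are operator norms unless marked $F$.

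**B1 (regularity).** $\Phi\in C^4$, $\Phi\ge0$, and $\|\nabla^k\Phi(x)\|\le L(1+|x|)^p$ for $k=0,\dots,4$.

**B2 (exact block).** For some $N$ and all $x$,
$$\Phi(x)=\phi_0(a)+b(a)^\top c+\tfrac12c^\top H(a)c .$$

**B3 (mixing of the block).** For this $N$, random-walk Metropolis on $\pi_N$ with increments $\Pi h$, $h\sim\nu=\mathcal N(0,\sigma^2I_d)$, has spectral gap at least $\gamma\in(0,1]$. Here $\sigma\le L$.

**B4 (constant conditional covariance).** $H(a)$ does not depend on $a$.

The exact class of Wang et al. is B2 and B4 with $b$ affine. Their curved example M3 satisfies B1, B2 and B4. The gap in B3 is their $\gamma_N$, with isotropic steps so that it does not depend on a basis of $N$.

If $N$ is known, $O(d^2)$ calls on $a+Q$ determine the Gaussian $\pi(\cdot\mid a)$ and the unnormalised value $\pi_N(a)$. Under B1–B3 one can then sample in polynomial time. Our algorithm receives $d,L,p,\sigma,\gamma$ and an accuracy $\varepsilon$, but neither $N$ nor its dimension. We treat $p$ as fixed and write poly for a polynomial in $d,L,1/\gamma,1/\varepsilon$. Derivatives are computed by finite differences (Appendix A.2).

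### 2.2 Learning a metric

The algorithm learns a covariance matrix $A$ that is large on $Q$, without identifying $Q$. It keeps a list $D_1,\dots,D_m$ of differences $\nabla^2\Phi(z)-\nabla^2\Phi(z')$, initially empty. For parameters $\omega,s>0$, it computes
$$\theta=\arg\min\Big\{-\log\det\Big(I+\sum_i\theta_iD_i\Big)+\frac\omega2|\theta|^2\Big\},\qquad X=\Big(I+\sum_i\theta_iD_i\Big)^{-1},\qquad A=s^2X,$$
minimising over those $\theta$ for which the matrix is positive definite.

Stationarity gives $\operatorname{tr}(XD_i)=\omega\theta_i$, and hence $\operatorname{tr}X+\omega|\theta|^2=d$. Under B4, $v^\top D_iv=0$ for $v\in Q$. Thus, with a factor 2 to spare,
$$\operatorname{tr}X\le2d,\qquad\sum_i\operatorname{tr}(XD_i)^2\le2\omega d,\qquad v^\top A^{-1}v\le2|v|^2/s^2\quad(v\in Q).\tag{1}$$

### 2.3 Sampling with the learned metric

The extended target is $\tilde\pi(x,y)=\pi(x)\mathcal N(y;x,A)$. Let $q_y$ be the second-order Taylor polynomial of $\Phi$ at $y$, and let $e_y=\Phi-q_y$. Call $y$ *regular* if $A^{1/2}\nabla^2q_yA^{1/2}\succeq-\frac12I$. For regular $y$, the identity
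$$\tilde\pi(x,y)=Z_y\,g_y(x)\exp\{-e_y(x)\}\tag{2}$$
defines a number $Z_y$ and a computable Gaussian density $g_y$. For other $y$, put $g_y=\mathcal N(y,A)$.

The (Y) update redraws $y\sim\mathcal N(x,A)$. The (XY) update draws $h\sim\frac12\delta_0+\frac12\nu$, proposes $y'=y+h$ and $x'\sim g_{y'}$, and accepts with probability
$$\min\Big\{1,\frac{\tilde\pi(x',y')g_y(x)}{\tilde\pi(x,y)g_{y'}(x')}\Big\}.$$
Both updates are $\tilde\pi$-reversible.

A *test* at $(x,y)$ draws a fresh $h\sim\frac12\delta_0+\frac12\nu$ and sets $y'=y+h$. It raises an *alarm* if $y'$ is not regular, or if
$$|e_{y'}(w)|+|A^{1/2}\nabla e_{y'}(w)|>1\tag{3}$$
for $w=x+h$ or for a draw $w\sim g_{y'}$. If $y'$ is not regular, we take $w=y'+\rho A^{1/2}u$, where $u$ is a unit eigenvector with eigenvalue below $-\frac12$ and $\rho$ is a parameter.

After an alarm, a *probe* draws independent $\vartheta\sim U[0,1]$, $\tau\sim U[0,2\tau_1]$ and $\xi\sim\mathcal N(0,I)$, and computes
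$$D=\nabla^2\Phi\big(y'+\vartheta(w-y')+\sqrt\tau A^{1/2}\xi\big)-\nabla^2\Phi(y').$$
It succeeds if $|\operatorname{tr}(AD)|\ge1/\Lambda$ and $\|D\|_F\le\Lambda$. Algorithm 1 summarises the method. Its parameters are chosen in Appendix A.2.

**Algorithm 1.** Start with the empty list and perform $R$ runs of the following steps.

1. Compute $A$. Draw $x$ uniformly from the unit ball and $y\sim\mathcal N(x,A)$.
2. Repeat $T$ times, stopping at the first alarm: perform $T'$ tests, then apply (Y) with probability $1/6$, apply (XY) with probability $1/6$, and otherwise stay.
3. Record $x$. If there was an alarm, make $\lceil\Lambda\log(2/\varepsilon)\rceil$ probes and append the first successful $D$, if any, to the list.

Return one of the $R$ recorded points, chosen uniformly.

## 3 Theory

### 3.1 Learnability

The conditions $v^\top D_iv=0$ are quadratic in $v$, and Section 2.2 relaxes them to linear conditions on a matrix $X\succeq0$. The relaxation is useful because $\Phi\ge0$. Suppose that $\operatorname{tr}(X\nabla^2\Phi)$ is constant. Then $u\mapsto\Phi(y+X^{1/2}u)$ is a quadratic plus a harmonic function, and it is nonnegative. By Liouville's theorem it is quadratic. So the range of $X$ may be larger than $Q$, but it can still be integrated out. We need a quantitative form of this argument.

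**Proposition 1.** *For fixed $p$ there are polynomials $\tau_1,\Lambda_0$ in $B\ge1$ and $d$ with the following property. Let $f$ satisfy B1 with $B$ in place of $L$, and let $e$ be $f$ minus its second-order Taylor polynomial at $0$. Suppose that $|u_0|\le B$ and $|e(u_0)|+|\nabla e(u_0)|\ge\frac12$. Then $u=\vartheta u_0+\sqrt\tau\,\xi$, with $\vartheta,\tau,\xi$ as in a probe, satisfies*
$$\mathbb P\big(|\Delta f(u)-\Delta f(0)|\ge1/\Lambda_0,\ |u|\le\Lambda_0\big)\ge1/\Lambda_0 .$$

The proof is in Appendix A.1. Thus an observed failure of the quadratic model yields a new constraint on $A$.

### 3.2 Constant conditional covariance

**Proposition 2.** *Assume B1–B4 with $p$ fixed. With suitable parameters, Algorithm 1 returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. The number of calls and real arithmetic operations is polynomial in $d,L,1/\gamma$ and $1/\varepsilon$, whatever the dimension of $N$.*

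The proof is in Appendix A.2. Random tests cannot certify a quadratic model throughout a high-dimensional region, so we cannot assume that the learned metric is correct everywhere. Instead we add to the chain those moves of the known-block sampler that it fails to imitate. The enlarged chain mixes rapidly, and it is unlikely to use an added move before an alarm.

### 3.3 Varying conditional covariance

**Proposition 3.** *There is a polynomial-time map from 3-CNF formulas to explicit functions $\Phi$ on $\mathbb R^d$, with $d$ linear in the number of variables and clauses, such that the following holds for every sufficiently large formula with exactly one satisfying assignment.*

*(i) B1–B3 hold with $p=4$, $\dim N=(d+1)/2$, and $L,1/\sigma,1/\gamma$ polynomial in $d$. The gap is also inverse-polynomial for the coordinatewise random walk of the NQU sampler, in the standard basis.*

*(ii) Rounding a draw from $\pi$ gives the satisfying assignment with probability $1-o(1)$.*

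*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm samples all these posteriors to total variation error $0.9$. Under the randomised exponential time hypothesis, time $2^{o(d)}$ does not suffice.*

The construction is in Section 4 and the proof in Appendix A.4. Thus B4 cannot be dropped from Proposition 2. Gradients and Hessians do not help, since they can be computed from the formula for $\Phi$.

## 4 The hard examples

Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3=1+u+2v$, with new Boolean variables $u,v$. This preserves the number of solutions. Let $n$ be the total number of Boolean variables. Represent variable $i$ by $z_i$ and its negation by $z_i'$, and let $\mathcal B\subset\mathbb R^{2n}$ consist of the vectors whose pairs $(z_i,z_i')$ are $(0,1)$ or $(1,0)$. The equations form an integer system $Ez=\beta$ with $\|E\|_F^2\le7n$.

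With $\kappa=n^4$ and $\lambda=n^{12}$, put
$$V(z)=\frac\kappa2(|z|^2-n)+\frac\lambda2\sum_{i=1}^n(1-z_i)^2(1-z_i')^2+\frac{n^2}2|Ez-\beta|^2,\qquad e^{-U_*}=\frac{(\kappa\lambda)^{n/2}}{(2\pi)^n}\,e^{-V}.$$
Fixing one coordinate of each pair makes $V$ quadratic in the rest, so there are $2^n$ evident exact blocks.

Suppose that $z^*$ is the only solution in $\mathcal B$. Let $N_0$ be spanned by the $n$ coordinates at which $z^*$ vanishes, and let $m_*$ be the marginal of $e^{-U_*}$ on $N_0$. For $\ell=0,\dots,n$, let $e^{-U_\ell}$ be the density of $\mathcal N(0,\kappa^{-\ell/n}I_{2n})$, and let $\varphi_\ell$ be its marginal on $N_0$.

**Proposition 4.** *As $n\to\infty$, uniformly over uniquely solvable systems and $a\in N_0$,*
$$m_*(a)\le(1+o(1))\varphi_n(a)+o(1)\varphi_0(a),\qquad\int_{|z-z^*|<1/2}e^{-U_*}\,dz\to1 .$$

The proof is in Appendix A.3. The marginal on the right block is therefore close to a known centred Gaussian. It can still have light local modes that trap a random walk, and we remove these traps with one more coordinate $t$.

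Divide $\mathbb R/\mathbb Z$ into an arc $I_*$ of length $1-1/n$ and $2n+3$ equal arcs. Call the even-numbered short arcs $I_0,\dots,I_n$. Let $\chi_0,\dots,\chi_n,\chi_*$ be a periodic $C^4$ partition of unity with $\chi_\ell=1$ on $I_\ell$, using a rescaled fixed polynomial step on each remaining arc. With $\sigma=n^{-3}$, the example is
$$\Phi(t,z)=\sum_{\ell\in\{0,\dots,n,*\}}\chi_\ell(t/\sigma)\,U_\ell(z)-\tfrac12|z|^2+n^5,\qquad d=2n+1.\tag{4}$$
Its definition does not use $z^*$. The hidden block is $N=\mathbb Re_t\oplus N_0$.

## 5 Conclusion

Under B1–B3, the two restrictions in the Gaussian model of the NQU sampler play different roles. The affine mean can be abandoned at polynomial cost. The constant covariance cannot be abandoned as well, unless $\mathrm{NP}=\mathrm{RP}$, because the choice of block can then encode a satisfying assignment.

The results have limitations. Algorithm 1 alternates learning and sampling, and its polynomial has high degree, so we do not propose it for practical use. It needs the block to be exact everywhere, not only on the posterior scale. The lower bound is a worst-case statement about blocks of growing dimension, and says nothing about the default cap of five non-Gaussian directions in Wang et al. Finding intermediate conditions on $H(a)$ that still allow polynomial-time sampling remains open.

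## Appendix A Proofs

The letters $C,c_0$ denote positive absolute constants. The *flow* of a reversible kernel is the stationary measure of its accepted moves. Writing $[\psi]$ for the change of $\psi$ in a move, the Dirichlet form $\mathcal E(\psi)$ is half the integral of $[\psi]^2$ against the flow. For a nonatomic target, the acceptance probability is at least the gap at almost every state, as one sees by testing with indicators of small sets.

### A.1 Proof of Proposition 1

Taylor's formula bounds $|e(u_0)|+|\nabla e(u_0)|$ by $2B^3\,\mathbb E\|\nabla^3f(\vartheta u_0)\|$. Hence
$$\mathbb E\|\nabla^3f(\vartheta u_0)\|\ge\delta:=1/(4B^3).\tag{5}$$
Put $f_\tau(u)=\mathbb Ef(u+\sqrt\tau\xi)$, $g=\Delta f-\Delta f(0)$ and $r(u,\tau)^2=\mathbb E\,g(u+\sqrt\tau\xi)^2$. Then $\partial_\tau f_\tau=\frac12(\Delta f(0)+g_\tau)$. Fix $|u|\le B$, a unit vector $v$ and $\tau_1\ge1$. Below, $B_1$ denotes polynomials in $B,d$ that do not depend on $\tau_1$.

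At small scales, the bound on $\nabla^4f$ gives
$$|\partial_v^3f(u)-\partial_v^3f_{1/\tau_1}(u)|\le B_1\tau_1^{-1/2}.$$

At intermediate scales, Gaussian integration by parts gives $\partial_v^3g_\tau(u)=\tau^{-3/2}\,\mathbb E[g(u+\sqrt\tau\xi)\mathrm{He}_3(v^\top\xi)]$. By Cauchy–Schwarz and the heat equation,
$$|\partial_v^3f_{\tau_1}(u)-\partial_v^3f_{1/\tau_1}(u)|\le C\tau_1^{3/2}\int_0^{\tau_1}r(u,\tau)\,d\tau .$$

At large scales we use $f\ge0$ and $|\mathrm{He}_3(v^\top\xi)|\le Cd^{3/2}e^{|\xi|^2/(4d)}$. Absorbing the exponential into the Gaussian density costs a factor $(1-\frac1{2d})^{-d/2}\le2$ and changes the variance to $\tau'=\tau_1/(1-\frac1{2d})\le2\tau_1$. Thus
$$|\partial_v^3f_{\tau_1}(u)|\le Cd^{3/2}\tau_1^{-3/2}f_{\tau'}(u)\le Cd^{3/2}\tau_1^{-3/2}\Big(f(u)+\tau_1|\Delta f(0)|+\int_0^{2\tau_1}r\,d\tau\Big).$$

The norm of a symmetric tensor is attained on equal arguments, so the three bounds give
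$$\|\nabla^3f(u)\|\le B_1\Big(\tau_1^{-1/2}+\tau_1^{3/2}\int_0^{2\tau_1}r(u,\tau)\,d\tau\Big).$$
Take $\tau_1=(2B_1/\delta)^2$ and average over $u=\vartheta u_0$. By (5), $\mathbb E\,r(\vartheta u_0,\tau)$ is at least inverse-polynomial. So is the second moment of $g(\vartheta u_0+\sqrt\tau\xi)$, while its fourth moment is polynomially bounded. The Paley–Zygmund inequality, together with Markov's inequality for $|\vartheta u_0+\sqrt\tau\xi|$, proves the claim. ∎

### A.2 Proof of Proposition 2

We prove the bound $4\varepsilon$, which suffices. The prior mean of $\Phi\ge0$ is at most poly. By Jensen's inequality and B1, there is $M$ with $\log M=\mathrm{poly}$ such that $\pi\le M\mathcal N(0,I)$ and the initial law of each run is at most $M\tilde\pi$. Fix a run and condition on the earlier runs, so that $A$ is fixed and satisfies (1).

**The known-block chain.** From $x$, draw $h\sim\nu$, put $a'=a+\Pi h$, draw $c'\sim\pi(\cdot\mid a')$, and accept $x'=a'+c'$ with probability $\min\{1,\pi_N(a')/\pi_N(a)\}$. Let $\mathcal F$ be the flow on triples $(x,h,x')$. It is invariant under $(x,h,x')\mapsto(x',-h,x)$.

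With $\alpha(a)$ the acceptance probability, the Dirichlet form of this chain is
$$\mathcal E_N\big(\mathbb E[\psi\mid a]\big)+\mathbb E\big[\alpha(a)\operatorname{Var}(\psi\mid a)\big],$$
where $\mathcal E_N$ belongs to the walk in B3. Since $\alpha\ge\gamma$, its gap is at least $\gamma$.

The vector $v=x'-x-h$ lies in $Q$. Moves with $|v|>s$ have total flow at most
$$\eta=2M\,\mathbb P(|\xi|>s/3)+\mathbb P(\sigma|\xi|>s/3).$$
Lift the other moves to $(x,y)\to(x',y+h)$ by setting
$$\Gamma=\mathbf 1_{\{|v|\le s\}}\,\mathcal F(dx,dh,dx')\,\min\{\mathcal N(y;x,A),\mathcal N(y+h;x',A)\}\,dy .$$
This flow is symmetric, and its $(x,y,h)$ marginal is at most $\tilde\pi\otimes\nu$. By (1), the means of the two Gaussians in $y$ are at Mahalanobis distance at most $\sqrt2$. Their minimum therefore has integral at least $1/3$.

For bounded $\psi(x,y)$, put $\bar\psi(x)=\mathbb E[\psi\mid x]$. Then $\mathcal E_Y(\psi)=\mathbb E(\psi-\bar\psi)^2$ and $\operatorname{Var}\psi=\mathcal E_Y(\psi)+\operatorname{Var}\bar\psi$. Moreover,
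$$\gamma\operatorname{Var}\bar\psi\le\tfrac32\int[\bar\psi]^2d\Gamma+2\eta\|\psi\|_\infty^2 .$$
Replacing $\bar\psi$ by $\psi$ at both ends of each move gives
$$\gamma\operatorname{Var}\psi\le C\Big\{\mathcal E_Y(\psi)+\int[\psi]^2d\Gamma+\eta\|\psi\|_\infty^2\Big\}.\tag{6}$$

**Good states.** Let $S_y=\{x:|e_y(x)|\le2\}$, and let $\mathcal Y$ be the set of regular $y$ with $g_y(S_y)\ge\frac12$. Call $(x,y)$ *good* if $y\in\mathcal Y$ and $x\in S_y$. Write $\Gamma=\Gamma_g+\Gamma_b$, where $\Gamma_g$ is the part with two good ends. Both parts are symmetric. We claim that
$$\int[\psi]^2d\Gamma_g\le C\,\mathcal E_{XY}(\psi).\tag{7}$$

For $y\in\mathcal Y$, let $\hat\psi(y)$ be the mean of $\psi(\cdot,y)$ under $g_y$ conditioned on $S_y$. By (2), given $h$, the flow of (XY) between good states has density at least $e^{-2}\min\{Z_y,Z_{y'}\}g_y(x)g_{y'}(x')$. The moves with $h=0$ give
$$\int_{\rm good}(\psi-\hat\psi)^2d\tilde\pi\le C\,\mathcal E_{XY}(\psi).$$
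The other moves give, by Jensen's inequality,
$$\iint_{y,\,y+h\in\mathcal Y}\min\{Z_y,Z_{y+h}\}\big(\hat\psi(y+h)-\hat\psi(y)\big)^2dy\,\nu(dh)\le C\,\mathcal E_{XY}(\psi).$$

The $(y,h)$ marginal of $\Gamma_g$ has density at most $\int_{S_y}\tilde\pi(x,y)\,dx\le e^2Z_y$ with respect to $dy\,\nu(dh)$. By symmetry this density is also at most $e^2Z_{y+h}$. Write $[\psi]$ as $[\hat\psi]$ plus the two end terms $\pm(\psi-\hat\psi)$. The last two displays then prove (7).

**An enlarged chain.** Let $K_b$ be the reversible kernel with flow $\Gamma_b$, which otherwise stays put, and let
$$K^\sharp=\tfrac12I+\tfrac16(K_Y+K_{XY}+K_b).$$
By (6) and (7),
$$\gamma\operatorname{Var}\psi\le C\{\mathcal E^\sharp(\psi)+\eta\|\psi\|_\infty^2\}.$$
Let $\psi_j\le M$ be the density of this chain after $j$ steps, relative to $\tilde\pi$. Since $K^\sharp$ is a positive operator, $\operatorname{Var}\psi_{j+1}\le\operatorname{Var}\psi_j-\mathcal E^\sharp(\psi_j)$. Hence
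$$\operatorname{Var}\psi_T\le M^2e^{-c_0\gamma T}+C\eta M^2/\gamma .$$
Choose $T$ and $s$ of size poly so that this is at most $\varepsilon^2$. The enlarged chain then ends within $\varepsilon$ of $\tilde\pi$.

**Coupling.** At a state $(x,y)$, call $h$ *safe* if $y+h\in\mathcal Y$ and (3) fails for $w=x+h$. A test that draws an unsafe $h$ raises an alarm with probability at least $\frac12$.

By B4, $e_{y+h}$ is affine on every translate of $Q$. If $h$ is safe, $v\in Q$ and $|v|\le s$, then (1) gives $|e_{y+h}(x+h+v)|\le\sqrt2$. So $(x+h+v,y+h)$ is good. In particular, $(x,y)$ is good if $0$ is safe.

Let $\varpi$ be the alarm probability of one test. It follows that $K_b$ moves with probability at most
$$\mathbf 1\{0\text{ is unsafe}\}+\nu(\text{unsafe})\le4\varpi .$$
Couple the run with the enlarged chain until $K_b$ first moves. At each step, the probability that they separate without an alarm is at most $\frac46\varpi(1-\varpi)^{T'}\le1/T'$. With $T'=\lceil T/\varepsilon\rceil$, the recorded point satisfies
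$$\|\mathrm{Law}(x)-\pi\|_{\rm TV}\le2\varepsilon+\mathbb P(\text{alarm}).\tag{8}$$

**Alarms yield constraints.** Ignoring alarms, the law of the chain at every step is at most $M\tilde\pi$. Also $\|A\|\le2ds^2$. For regular $y'$, in the coordinates $u=A^{-1/2}(w-y')$, the density $g_{y'}$ has precision at least $\frac12I$ and linear coefficient $A^{1/2}(y'+\nabla\Phi(y'))$.

Gaussian tail bounds now give an event of probability at least $1-\varepsilon/2$ on which $|y'|\le\mathrm{poly}$ in every test of the run, and $|u|\le\mathrm{poly}$ for both test points whenever $y'$ is regular. On this event, a choice $\rho=\mathrm{poly}$ makes $q_{y'}(w)<-1$ whenever $y'$ is not regular. Since $\Phi\ge0$, (3) holds in that case too.

After an alarm on this event, Proposition 1 applies to $f(u)=\Phi(y'+A^{1/2}u)$ with $B=\mathrm{poly}$, and $\Delta f(u)-\Delta f(0)=\operatorname{tr}(AD)$. So there are $\tau_1,\Lambda=\mathrm{poly}$, independent of the list and of $\omega$, such that each probe has $|\operatorname{tr}(AD)|\ge2/\Lambda$ and $\|D\|_F\le\Lambda/2$ with probability at least $1/\Lambda$. A run therefore raises an alarm without lengthening the list with probability at most $\varepsilon$.

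**The list is short.** Put $\omega=(6d^2s^4\Lambda^2)^{-1}$. On symmetric matrices with the Frobenius inner product, let $W=\omega\,\mathrm{Id}+\sum_iD_i\otimes D_i$. By (1), $\langle A,WA\rangle\le\Lambda^{-2}$. A successful probe satisfies
$$\Lambda^{-2}\le\langle A,D\rangle^2\le\langle A,WA\rangle\langle D,W^{-1}D\rangle .$$
Thus $\langle D,W^{-1}D\rangle\ge1$, and appending $D$ at least doubles $\det W$. It follows that $2^m\le(1+m\Lambda^2/\omega)^{d^2}$, so $m\le m_{\max}=\mathrm{poly}$.

The expected number of runs with an alarm is at most $m_{\max}+\varepsilon R$. Taking $R=\lceil m_{\max}/\varepsilon\rceil$ and averaging (8) over the runs gives the bound $4\varepsilon$.

**Finite differences.** By B1, $O(d^2)$ calls give the gradient and Hessian at any point to any prescribed accuracy, with a step that depends on the point. Define $q_y$ by these approximations. Reversibility, (2) and (7) hold for any such definition.

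The program for $\theta$ is self-concordant, and Newton's method solves it to the required accuracy in polynomial time. Since $m$ and $|\theta|$ are at most poly, an inverse-polynomial accuracy, chosen last, preserves (1). It also fits within the remaining margins: $\sqrt2<2$ in the coupling, $\frac12<1$ between Proposition 1 and (3), and the factors 2 in the probe. ∎

### A.3 Proof of Proposition 4

The contribution of one pair to the first two terms of $V$ is
$$g(x,y)=\tfrac\kappa2(x^2+y^2-1)+\tfrac\lambda2(1-x)^2(1-y)^2 .$$
By symmetry assume that $w=1-y$ satisfies $|w|\le|1-x|$, and put $\varrho^2=x^2+w^2$, the squared distance to $(0,1)$. Then
$$g=\tfrac\kappa2\varrho^2-\kappa w+\tfrac\lambda2(1-x)^2w^2 .$$
If $|1-x|\ge\frac12$, the last two terms sum to at least $-2\kappa^2/\lambda$. Otherwise $\varrho^2\ge\frac14$, and for large $n$ they sum to at least
$$-\kappa w+\tfrac\lambda2w^4\ge-\kappa(2\kappa/\lambda)^{1/3}\ge-\kappa\varrho^2/4 .$$
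Summing over pairs, with $\hat z$ a nearest point of $\mathcal B$,
$$V(z)\ge\tfrac\kappa4|z-\hat z|^2-1+\tfrac{n^2}2|Ez-\beta|^2 .$$

Write $z=(a,c)$ with $a\in N_0$, and suppose first that $|a|>2/n$. If $\hat z=z^*$, then $\frac\kappa8|z-\hat z|^2\ge n^2/2$. If $\hat z\ne z^*$, then $|E\hat z-\beta|\ge1$, so $|Ez-\beta|^2\ge\frac12-7n|z-\hat z|^2$. In both cases, for large $n$,
$$V(z)\ge\tfrac\kappa8|z-\hat z|^2+\tfrac{n^2}4-1\ge\tfrac12|z|^2+\tfrac{n^2}4-n-1 .$$
Integrating over $c$ gives
$$m_*(a)\le n^{8n}e^{n+1-n^2/4}\varphi_0(a)=o(1)\varphi_0(a).$$

Now let $|a|\le2/n$, and put $\omega_i=\lambda(1-a_i)^2$. If we omit the last term of $V$, integration of $e^{-U_*}$ over $c$ gives
$$\varphi_n(a)\prod_{i=1}^n\Big(\frac\lambda{\kappa+\omega_i}\Big)^{1/2}\exp\Big\{\frac{\kappa^2}{2(\kappa+\omega_i)}\Big\}=\varphi_n(a)\,e^{O(\sqrt n|a|+n/\kappa)}=(1+o(1))\varphi_n(a).$$
The omitted term is nonnegative, which proves the first claim.

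The measure just integrated, restricted to $|a|\le2/n$, has mass $1+o(1)$. Under it, given $a$, the $c_i$ are Gaussian with mean $1-O(\kappa/\lambda)$ and variance $O(1/\lambda)$. Thus $|z-z^*|^2$ has integral $O(n/\kappa)$. The omitted term $\frac{n^2}2|E(z-z^*)|^2$ has integral $O(n^2\|E\|_F^2/\kappa)=O(1/n)$. Both tend to zero, which proves the second claim. ∎

### A.4 Proof of Proposition 3

**Regularity and rounding.** The function (4) is nonnegative for large $n$. It is quartic in $z$, and its coefficients and their first four derivatives in $t$ are polynomially bounded. This gives B1. Each pair has exactly one coordinate outside $N$, which gives B2.

Let $\varphi$ be the standard normal density and put $T_\ell=\{t:t/\sigma\in I_\ell\bmod1\}$. The posterior is proportional to $\varphi(t)\exp\{-\sum\chi_\ell U_\ell\}$. By convexity this is at most $\varphi(t)\sum\chi_\ell e^{-U_\ell}$, with equality for $t$ in any $T_\ell$.

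By Proposition 4, the total mass is at most $1+o(1)$, and the set $\{t\in T_*,\ |z-z^*|<\frac12\}$ has mass $1-o(1)$. This proves (ii).

**Decomposition.** Write $x=(t,a)\in N$, and let $m(x)$ be the unnormalised marginal. For $\ell=0,\dots,n$, put $G_\ell(x)=\varphi(t)\varphi_\ell(a)$ and $\mu_\ell=\min\{m,G_\ell\}$. Then $m=G_\ell$ for $t\in T_\ell$, and Proposition 4 gives $m\le2\sum G_\ell$. At each point either some $\mu_\ell$ equals $m$, or every $\mu_\ell$ equals $G_\ell$. Hence
$$m\le2\sum_{\ell=0}^n\mu_\ell .\tag{9}$$

The divergence $\mathrm{KL}(\varphi_\ell\|\varphi_{\ell+1})$ is $O(\log^2n/n)$. Integrating over $t\in T_\ell$ therefore gives
$$\int\min\{\mu_\ell,\mu_{\ell+1}\}\ge c_0/n^2 .\tag{10}$$

Let $k$ be the isotropic proposal density, and let $\mathcal E$ be the Dirichlet form of the flow $\min\{m(x),m(x')\}k(x,x')$. Write $\lesssim$ for an inequality up to a polynomial in $n$. For a test function $\psi$, it suffices to find constants $b_\ell$ with
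$$\int(\psi-b_\ell)^2\mu_\ell\lesssim\mathcal E(\psi).\tag{11}$$
Indeed, (10) then gives $(b_\ell-b_{\ell+1})^2\lesssim\mathcal E(\psi)$, and (9) gives $\int(\psi-b_0)^2m\lesssim\mathcal E(\psi)$. This is B3.

**Proof of (11).** We use Theorem 1 of Andrieu et al. (2024). For an $\alpha$-strongly convex, $\alpha'$-smooth $C^2$ potential on $\mathbb R^j$, it states that random-walk Metropolis with increments $\mathcal N(0,\sigma^2I)$ has gap at least $c_0\alpha\sigma^2e^{-2\alpha'j\sigma^2}$.

Let $k'$ be the Gaussian proposal with standard deviation $\sigma/2$ in $t$ and $\sigma$ in $a$, and let
$$\mathcal F_\ell=\min\{G_\ell(x),G_\ell(x')\}\,k'(x,x').$$
After rescaling $t$, the theorem applies with $\alpha=\frac14$ and $\alpha'=\kappa$. So this flow has gap $\gamma_\ell\ge c_0\sigma^2$ for $G_\ell$.

Given $t$, take the interval of length $\sigma$ that starts at $t$ and points towards the origin. Draw $\tilde t$ uniformly from its intersection with $T_\ell$. Put $\tilde x=(\tilde t,a)$ and $\tilde\psi(x)=\mathbb E\psi(\tilde x)$. We have three bounds:

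- the density of $\tilde t$ is at most $(3n^2/\sigma)\mathbf 1\{|\tilde t-t|\le\sigma\}$;
- $G_\ell(x)\le2m(\tilde x)$, because $|\tilde t|\le\max\{|t|,\sigma\}$;
- $k'(x,x')\le Ck(\tilde x,\tilde x')$ and $k'(x,x')\le Ck(x,\tilde x')$, because the increment in $t$ changes by at most $2\sigma$ and $k'$ has half the standard deviation in $t$.

Consequently, moving both ends of $\mathcal F_\ell$ in this way gives a measure that is $\lesssim$ the flow of $\mathcal E$. By Jensen's inequality and the bound on $\gamma_\ell$,
$$\operatorname{Var}_{G_\ell}\tilde\psi\lesssim\mathcal E(\psi).\tag{12}$$

Let $b_\ell=\int\tilde\psi\,G_\ell$ and $\mathcal F_\ell'=(\mu_\ell/G_\ell)(x)\,\mathcal F_\ell$. The first marginal of $\mathcal F_\ell'$ is at least $\gamma_\ell\mu_\ell$, and the second is at most $G_\ell$. Its density is at most $\min\{m(x),G_\ell(x')\}k'(x,x')$. Moving only its second end therefore gives a measure that is $\lesssim$ the flow of $\mathcal E$. Thus
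$$\gamma_\ell\int(\psi-b_\ell)^2\mu_\ell\le2\int\big(\psi(x)-\tilde\psi(x')\big)^2d\mathcal F_\ell'+2\operatorname{Var}_{G_\ell}\tilde\psi\lesssim\mathcal E(\psi),$$
which is (11).

For the coordinatewise walk, take $\mathcal F_\ell$ coordinatewise too. Its gap is at least $c_0\sigma^2/(n+1)$ by tensorisation. The proof of (12) is unchanged if both ends of a move in $a$ use the same $\tilde t$. Moreover, $x\to\tilde x$ is itself a move in one coordinate, and $\mu_\ell(x)\le2\min\{m(x),m(\tilde x)\}$. So $\int(\psi-\tilde\psi)^2\mu_\ell\lesssim\mathcal E(\psi)$, and (11) follows again. This proves (i).

**Hardness.** Run the supposed sampler for its stated time bound, round the output, and check the resulting assignment. By (ii), this succeeds with probability at least $0.1-o(1)$ on uniquely satisfiable formulas. It never succeeds on unsatisfiable ones. Distinguishing these two cases in randomised polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).

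For the last claim, fix $\epsilon>0$. The sparsification lemma (Impagliazzo et al. 2001) writes a 3-CNF formula in $j$ variables, in time $2^{\epsilon j}\mathrm{poly}(j)$, as a disjunction of at most $2^{\epsilon j}$ such formulas with $O_\epsilon(j)$ clauses. Each has at most one solution if the original does. A $2^{o(d)}$ sampler would thus solve Unique 3-SAT in randomised time $O(2^{\epsilon j})$ for every $\epsilon>0$. By Calabro et al. (2008), the same would then hold for 3-SAT, contrary to the hypothesis. ∎
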